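\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\title{Sudakov minoration with constant one\\ for maxima of dependent Rademacher sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\maketitle

\begin{abstract}
Let $X_t=\sum_i t_i\epsilon_i$, where the $\epsilon_i$ are independent random signs and $t$ ranges over an arbitrary set of $p$ vectors. We prove that
\[
\min_{s\neq t}\Pb(X_s-X_t\geq u)\geq p^{-2}
\quad\Longrightarrow\quad
\Eb\max_{s,t}(X_s-X_t)\geq(1-o(1))\,u
\]
as $p\to\infty$, uniformly in the vectors and their dimension. Both the factor $1$ and the exponent $2$ are optimal. We also prove explicit finite-sample inequalities which identify the asymptotic minimizers of the expected maximum under separation and boundedness constraints. They are independent Rademacher sums among Bernoulli processes, and independent reflected Poisson variables among all sums of independent random vectors.
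\end{abstract}

\section{Introduction}
Let $\epsilon_1,\epsilon_2,\ldots$ be independent Rademacher variables, and let $T\subset\Rb^d$ have $p$ elements. Throughout,
\[
X_t=\sum_{i=1}^dt_i\epsilon_i,\qquad b(T)=\Eb\max_{t\in T}X_t,\qquad L=\log p.
\]
For $a\in\Rb^d$ and $\ell>0$, put
\[
\Lambda(a)=\sum_{i=1}^d\log\cosh a_i,\qquad Q_\ell(a)=\inf_{\beta>0}\frac{\ell+\Lambda(\beta a)}{\beta}.
\]
Chernoff's inequality reads $\Pb(X_a>Q_\ell(a))\leq e^{-\ell}$. Since $Q_{\ell+x}\leq(1+x/\ell)Q_\ell$ for $x\geq0$, integrating the union bound over pairs gives the maximal inequality
\begin{equation}\label{eq:upper}
2b(T)=\Eb\max_{s,t\in T}(X_s-X_t)\leq\left(1+\frac1{2L}\right)\max_{s\neq t}Q_{2L}(s-t).
\end{equation}
The question of this note is how much \eqref{eq:upper} can lose when all the increments are large.

Up to constants, the answer is Talagrand's Sudakov minoration for Bernoulli processes \citep{Tal93,LT}. If
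\begin{equation}\label{eq:sep}
\|s-t\|_2^2\geq2n\quad\mbox{and}\quad\|s-t\|_\infty\leq1\qquad\mbox{for all distinct }s,t\in T,
\end{equation}
then, for a universal $c>0$,
\begin{equation}\label{eq:tal}
b(T)\geq c\min\{n,\sqrt{nL}\}.
\end{equation}
This is an ingredient of the Bernoulli theorem of Bednorz and Lata{\l}a \citep{BL}. That theorem, its recent new proofs \citep{LZ,BMM1}, and the formulas for stationary processes in \citep{BMM2} all describe $b(T)$ up to universal factors. Sharp constants are available under independence. Chang \citep{Chang} determined an optimal pair of constants in the bound of the form \eqref{eq:tal} for the largest absolute value of $p$ independent Rademacher averages, and used it for worst-case maximal inequalities in \citep{Chang2}.

The independent case limits what can be true in general. Let $T_{n,p}$ consist of the indicators of $p$ disjoint blocks of size $n$. It satisfies \eqref{eq:sep}, its process consists of independent copies of $R_n=\epsilon_1+\cdots+\epsilon_n$, and the usual exponential moment argument gives
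\begin{equation}\label{eq:blocks}
b(T_{n,p})\leq n\,h^{-1}(L/n),\qquad h(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x).
\end{equation}
Here $h^{-1}(y)=\max\{x\in[0,1]:h(x)\leq y\}$. For Gaussian processes, the Sudakov--Fernique inequality reduces every separated family to the independent one. That comparison fails for signs. All nonzero increments of $T_{1,4}$ and of $\{000,011,101,110\}$ have the same law, yet the expected maxima are $7/8$ and $1$, and this ratio persists in Cartesian powers. Gaussian approximation does not help when $L$ is comparable to $n$, because it changes the leading term of \eqref{eq:blocks}.

We show that dependence nevertheless costs nothing to first order. The bound \eqref{eq:upper} can be reversed with constant $1-o(1)$ for every $T$, once the largest increment is replaced by the smallest (Theorem~\ref{thm:main}). Under \eqref{eq:sep}, the least possible value of $b(T)$ is $(1-o(1))\,n\,h^{-1}(L/n)$, uniformly in $n$ and with an error of optimal order (Theorem~\ref{thm:flat}). The second argument also gives a reverse Bennett inequality for sums of arbitrary bounded independent vectors (Theorem~\ref{thm:vector}).

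\section{Main results}
\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every $d\geq1$ and every $T\subset\Rb^d$ with $p\geq3$ elements,
\begin{equation}\label{eq:main}
\Eb\max_{s,t\in T}(X_s-X_t)\geq(1-\eta_p)\min_{s\neq t}Q_{2L}(s-t),\qquad\eta_p=C\left(\frac{\log L}{L}\right)^{1/4}.
\end{equation}
In particular, if $u\geq0$ and $\Pb(X_s-X_t\geq u)\geq p^{-2}$ for all distinct $s,t\in T$, then the left-hand side is at least $(1-\eta_p)u$.
\end{theorem}

No bound on the coefficients is assumed. Some increments may be nearly Gaussian while others are dominated by a few signs. When all the increments have the same law, as for an equidistant binary code, \eqref{eq:upper} and \eqref{eq:main} determine $b(T)$ up to a factor $1+o(1)$ from that law and $p$ alone. For orbits of sets with constant overlap, the order of magnitude is recorded in \citep[Section~4.3]{BMM2}.

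Under Talagrand's hypothesis there is an inequality with no unspecified constant.

\begin{theorem}\label{thm:flat}
Let $n\geq1$ be an integer, and let $T$ have $p\geq2$ elements and satisfy \eqref{eq:sep}. Then
\begin{equation}\label{eq:flat1}
p\,\Eb\big(R_n-b(T)\big)_+^3\leq n^{3/2}.
\end{equation}
Consequently $b(T)\geq b(T_{n,k})-\sqrt n\,(k/p)^{1/3}$ for every integer $k\geq1$, and for $p\geq16$,
\begin{equation}\label{eq:flat2}
b(T)\geq\left(1-\frac{12\log L}{L}\right)n\,h^{-1}(L/n).
\end{equation}
\end{theorem}

By \eqref{eq:blocks}, disjoint blocks asymptotically minimize $b(T)$ under \eqref{eq:sep}, however $n$ varies with $p$. The function $n\,h^{-1}(L/n)$ is therefore the sharp form of the right-hand side of \eqref{eq:tal}. It is asymptotic to $\sqrt{2nL}$ when $L=o(n)$, and it equals $n$ when $p\geq2^n$. These are statements about large $p$. They do not contain the inequality of \citep{Chang}, whose equality cases have small $p$, and we do not know whether the exact inequality $b(T)\geq b(T_{n,p})$ always holds.

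The next result replaces signs by arbitrary bounded summands. Let $\Pi_v$ be a Poisson variable with mean $v$. Put $h_-(x)=x+(1-x)\log(1-x)$ on $[0,1]$, and define $h_-^{-1}$ in the same way as $h^{-1}$.

\begin{theorem}\label{thm:vector}
Let $Z_1,\ldots,Z_d$ be independent centered random vectors in $\Rb^p$, $p\geq2$. Put $Z=\sum_iZ_i$ and $b=\Eb\max_jZ(j)$. Suppose that $v>0$ and that, for all $i$ and all $j\neq k$,
\[
|Z_i(j)-Z_i(k)|\leq1\ \mbox{ a.s.},\qquad\Var\big(Z(j)-Z(k)\big)\geq2v.
\]
Then
\begin{equation}\label{eq:vector1}
p\,\Eb(v-\Pi_v-b)_+^2\leq v.
\end{equation}
If $v\geq1$ and $p\geq16$, then
\begin{equation}\label{eq:vector2}
b\geq\left(1-\frac{12\log L}{L}\right)v\,h_-^{-1}(L/v).
\end{equation}
\end{theorem}

Bennett's inequality bounds expected maxima from above through the upper Poisson tail, and Basu and Kuchibhotla \citep{BK} studied when particular distributions attain that bound up to constants. Theorem~\ref{thm:vector} is a lower bound for every distribution with separated coordinates, and it is governed by the lower Poisson tail.

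\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] The last assertion of Theorem~\ref{thm:main} fails for large $p$ if $1-\eta_p$ is replaced by $1$, or if $p^{-2}$ is replaced by $p^{-\kappa}$ with a fixed $\kappa>2$.
\item[(ii)] It also fails if the signs are replaced by independent variables with density $e^{-|x|}/2$.
\item[(iii)] The number $12$ in \eqref{eq:flat2} cannot be replaced by any number smaller than $1/4$.
\item[(iv)] For all $v$ and $p$, the infimum of $b$ under the hypotheses of Theorem~\ref{thm:vector} is at most the expected maximum of $p$ independent copies of $v-\Pi_v$, and hence at most $v\,h_-^{-1}(L/v)$.
\end{enumerate}
\end{theorem}

Exponential variables do satisfy a Sudakov minoration up to constants \citep{Tal94}. Thus (ii) shows that the constant one depends on a finer property of signs. The property we use is that $\log\cosh$ is a negative definite function (Lemma~\ref{lem:neg}).

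The minoration is often formulated in terms of moments of increments \citep{Lat}. Theorem~\ref{thm:main} gives the optimal asymptotic constant in that form too. For a random variable, $\|\cdot\|_r$ denotes the $L_r$ norm.

\begin{proposition}\label{prop:moment}
For every $\kappa>0$, with the infimum taken over all dimensions,
\[
\lim_{p\to\infty}\ \inf_{|T|=p}\ \frac{\Eb\max_{s,t\in T}(X_s-X_t)}{\min_{s\neq t}\|X_s-X_t\|_{\kappa\log p}}=\min\left\{1,\sqrt{\frac{4e}{\kappa}}\right\}.
\]
\end{proposition}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
Write $\varphi=\log\cosh$. For a function $f$ of $\epsilon=(\epsilon_1,\ldots,\epsilon_d)$, let
$D_if=(f|_{\epsilon_i=1}-f|_{\epsilon_i=-1})/2$. For a finite nonempty $S\subset\Rb^d$ and $\lambda\geq0$, define the free energy and the Gibbs measure by
\[
F_S(\lambda)=\Eb\log\sum_{t\in S}e^{\lambda X_t},\qquad\pi_\lambda(t)=\frac{e^{\lambda X_t}}{\sum_{s\in S}e^{\lambda X_s}},\quad t\in S.
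\]
For $\lambda>0$, put $f_\lambda=\lambda^{-1}\log\sum_{t\in S}e^{\lambda X_t}$.

The proof is guided by the freezing transition in Derrida's random energy model \citep{Der}. We first give a lower bound on the free energy, which is effective when the Gibbs measure has no large atom. If $b(T)$ is too small, we then find a subset and a temperature for which there is no large atom and the free energy violates this bound. Gibbs measures are related to Gaussian Sudakov minoration in \citep{CR}, and information-theoretic lower bounds for Bernoulli processes are developed in \citep{LZ}.

\begin{proposition}\label{prop:energy}
Let $\beta>0$, and let $\tau$ have conditional law $\pi_\beta$ given $\epsilon$. With $H$ denoting Shannon entropy,
\[
F_S(\beta)\geq H(\tau)+\frac12\,\Eb\sum_{s,t\in S}\pi_\beta(s)\pi_\beta(t)\Lambda\big(\beta(s-t)\big).
\]
\end{proposition}

\begin{proof}
Put $q_i=D_if_\beta$, which depends only on $\epsilon_{-i}=(\epsilon_k)_{k\neq i}$, and put $y_i=\beta(\tau_i-q_i)$. Since $\pi_\beta(t)=e^{\beta(X_t-f_\beta)}$, Bayes' formula gives
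\[
\frac{\Pb(\epsilon_i=1\mid\tau,\epsilon_{-i})}{\Pb(\epsilon_i=-1\mid\tau,\epsilon_{-i})}=e^{2y_i},\qquad\mbox{so that}\qquad\Eb[\epsilon_i\mid\tau,\epsilon_{-i}]=\tanh y_i.
\]
As $\Eb q_i\epsilon_i=0$, we obtain $\beta\,\Eb X_\tau=\sum_i\Eb y_i\epsilon_i=\sum_i\Eb y_i\tanh y_i$.

A sign with mean $x$ has entropy $\log2-h(x)$. By the chain rule, and because conditioning reduces entropy,
\[
H(\tau)-H(\tau\mid\epsilon)=d\log2-H(\epsilon\mid\tau)\leq\sum_i\big[\log2-H(\epsilon_i\mid\tau,\epsilon_{-i})\big]=\sum_i\Eb h(\tanh y_i).
\]
Now $F_S(\beta)=\beta\,\Eb X_\tau+H(\tau\mid\epsilon)$ and $y\tanh y-h(\tanh y)=\varphi(y)$. Therefore
\[
F_S(\beta)\geq H(\tau)+\sum_i\Eb\varphi(y_i).
\]
Given $\epsilon$, the number $q_i$ is fixed, so it cancels from the difference of two conditionally independent copies of $y_i$. Applying Lemma~\ref{lem:neg} conditionally on $\epsilon$ finishes the proof.
\end{proof}

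We turn to \eqref{eq:main}. Below, $C$ denotes universal constants that may change from line to line. Since $b(T)\geq0$, we may assume that $L$ exceeds a large universal constant. By homogeneity we may assume that $\min_{s\neq t}Q_{2L}(s-t)=2$, so that
\begin{equation}\label{eq:hyp}
\Lambda\big(\beta(s-t)\big)\geq2(\beta-L)\qquad\mbox{for all }\beta>0\mbox{ and }s\neq t.
\end{equation}
Write $b(T)=1-2\eta$. We must show that $\eta\leq C(\log L/L)^{1/4}$, so we may also assume that $L^{-1/4}\leq\eta\leq1/2$. Set
\[
\gamma=\frac{\eta L}{16},\qquad B=\frac{4L}{\eta},\qquad K=\frac{24L}{\eta}.
\]
Then $1\leq\gamma\leq L/32$ and $\log K\leq2\log L$.

\paragraph{Step 1. Choice of an origin.}
The Doob martingale of the maximum gives $\max_{t\in T}X_t=b(T)+\sum_iq_i\epsilon_i$, where $q_i$ is now a function of $\epsilon_1,\ldots,\epsilon_{i-1}$. Hence $\sum_i(t_i-q_i)\epsilon_i\leq b(T)\leq1$ for every $t\in T$, and
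\[
1=\Eb\exp\Big\{\gamma\sum_i(t_i-q_i)\epsilon_i-\Lambda\big(\gamma(t-q)\big)\Big\}\leq e^\gamma\,\Eb e^{-\Lambda(\gamma(t-q))}.
\]
The function $\Psi(x)=\sum_{t\in T}e^{-\Lambda(\gamma(t-x))}$ is continuous on $\Rb^d$ and vanishes at infinity. By the last display its maximum is at least $pe^{-\gamma}$. Translating $T$ changes neither $b(T)$ nor \eqref{eq:hyp}, so we assume that the maximum is attained at $0$. Define a probability measure on $T$ and a subset of $T$ by
\[
\mu(t)=\frac{e^{-\Lambda(\gamma t)}}{\Psi(0)},\qquad T_0=\{t\in T:\Lambda(\gamma t)\leq\gamma+1\}.
\]
From $\Psi(0)\geq pe^{-\gamma}$ we get
\begin{equation}\label{eq:mu}
\max_t\mu(t)\leq e^\gamma/p,\qquad\mu(T_0)\geq1-e^{-1}>1/2.
\end{equation}
If $\gamma t_i\geq y\geq0$, convexity gives $\varphi(\gamma t_i)-\varphi(\gamma t_i-y)\geq\varphi(y)$. With $e_i$ the $i$th coordinate vector, it follows that
\[
1\geq\frac{\Psi(ye_i/\gamma)}{\Psi(0)}\geq\mu\{t:\gamma t_i\geq y\}\cosh y.
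\]
The same argument applies to $-e_i$. Thus
\begin{equation}\label{eq:tail}
\mu\{t:\gamma|t_i|\geq y\}\leq4e^{-y},\qquad y\geq0,\quad1\leq i\leq d.
\end{equation}

\paragraph{Step 2. Choice of a subset and a temperature.}
Let $S\subset T_0$ be nonempty. The function $F_S$ is convex, $F_S'(0)=0$, and $F_S'\leq b(T)$. Hence $\lambda\mapsto F_S(\lambda)-(1-\eta)\lambda$ starts at $\log|S|$ and has derivative in $[-1,-\eta]$. It has a unique zero $\beta(S)$, and
\[
\log|S|\leq\beta(S)\leq L/\eta.
\]
Also $0\leq F_S(B)\leq L+B$, so $J(S):=\beta(S)+F_S(B)$ lies in $[0,K/4]$.

From now on, $S$ is a minimizer of $J(S)-K\mu(S)$ among nonempty subsets of $T_0$, and $\beta=\beta(S)$. Comparison with $T_0$ gives $\mu(S)\geq1/4$. By \eqref{eq:mu}, $|S|\geq pe^{-\gamma}/4\geq\sqrt p$. In particular $|S|\geq2$, and
\begin{equation}\label{eq:beta}
F_S(\beta)=(1-\eta)\beta,\qquad\beta\geq L/2.
\end{equation}
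For $t\in S$ and $\lambda>0$,
\[
F_S(\lambda)-F_{S\setminus\{t\}}(\lambda)=-\Eb\log\big(1-\pi_\lambda(t)\big)\geq\Eb\pi_\lambda(t).
\]
Take $\lambda=\beta$. Since the function defining $\beta(S\setminus\{t\})$ has derivative in $[-1,-\eta]$, we get $\beta-\beta(S\setminus\{t\})\geq\Eb\pi_\beta(t)$. Adding the inequality for $\lambda=B$ and using the minimality of $S$ yields
\begin{equation}\label{eq:spread}
\Eb\pi_\beta(t)+\Eb\pi_B(t)\leq J(S)-J(S\setminus\{t\})\leq K\mu(t),\qquad t\in S.
\end{equation}

\paragraph{Step 3. Concentration.}
We claim that
\begin{equation}\label{eq:var}
\Var f_\lambda\leq\frac{C\log L}{\eta L}\qquad\mbox{for }\lambda\in\{\beta,B\}.
\end{equation}
Let $\tau$ have conditional law $\pi_\lambda$ given $\epsilon$. The formula for $f_\lambda$ defines a convex function on $\Rb^d$, and $\partial_if_\lambda(\epsilon)=\Eb[\tau_i\mid\epsilon]$. The difference quotient $D_if_\lambda$ lies between the values of $\partial_if_\lambda$ at $\epsilon_i=-1$ and $\epsilon_i=1$. Therefore
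\[
\|D_if_\lambda\|_r\leq\frac2\gamma\|U_i\|_r\quad\mbox{for }r\geq1,\qquad\mbox{where }U_i=\gamma|\tau_i|.
\]
Since $\tau\in T_0$, we have $\sum_i\varphi(U_i)\leq\gamma+1$, and in particular $U_i\leq\gamma+2$. By \eqref{eq:tail} and \eqref{eq:spread}, $U_i$ is stochastically dominated by $\log(4K)$ plus a standard exponential variable. Hence
\[
\|2+U_i\|_m\leq2+\log(4K)+\min\{m,\gamma+2\},\qquad m\geq1.
\]
For $x\geq0$, integrating $\tanh x\geq x/\sqrt{1+x^2}$ gives $\varphi(x)\geq\sqrt{1+x^2}-1\geq x^2/(2+x)$. By H\"older's inequality, for $1\leq r<2$,
\[
\|U_i\|_r^2\leq\|\varphi(U_i)(2+U_i)\|_{r/2}\leq\Eb\varphi(U_i)\cdot\|2+U_i\|_{r/(2-r)}.
\]
Lemma~\ref{lem:hyper} now gives
\[
\Var f_\lambda\leq\frac{4(\gamma+1)}{\gamma^2}\int_1^2\left(2+\log(4K)+\min\Big\{\frac2{2-r},\gamma+2\Big\}\right)dr\leq\frac{C\log L}{\gamma},
\]
which is \eqref{eq:var}.

\paragraph{Step 4. Conclusion.}
We have $\max_{t\in S}X_t\leq f_B\leq\max_{t\in S}X_t+\eta/4$ and $\Eb f_\beta=1-\eta$. Thus $\Eb(f_\beta-f_B)\geq3\eta/4$. By \eqref{eq:var} and Chebyshev's inequality,
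\[
\Pb(f_\beta-f_B\leq\eta/4)\leq\frac{C\log L}{\eta^3L}.
\]
Outside this event, $\max_t\pi_\beta(t)\leq e^{\beta(f_B-f_\beta)}\leq e^{-\eta L/8}\leq8/(\eta L)$. Consequently
\begin{equation}\label{eq:rho}
\rho:=\Eb\sum_{t\in S}\pi_\beta(t)^2\leq\frac{C\log L}{\eta^3L}.
\end{equation}
Apply Proposition~\ref{prop:energy} to $S$ and $\beta$. By \eqref{eq:mu} and \eqref{eq:spread}, $H(\tau)\geq L-\gamma-\log K$. Using \eqref{eq:hyp} and \eqref{eq:beta}, we find
\[
(1-\eta)\beta\geq L-\gamma-\log K+(1-\rho)(\beta-L)\geq(1-\rho)\beta-\gamma-\log K.
\]
Hence $\eta\leq\rho+2(\gamma+\log K)/L\leq\rho+\eta/2$ for large $L$. Together with \eqref{eq:rho}, this gives $\eta^4\leq C\log L/L$ and proves \eqref{eq:main}.

Finally, if $\Pb(X_a\geq u)\geq p^{-2}$, then $e^{-2L}\leq e^{-\beta u+\Lambda(\beta a)}$ for all $\beta>0$. This means $u\leq Q_{2L}(a)$, which gives the last assertion. \qed

\subsection{Proofs of Theorems~\ref{thm:flat} and~\ref{thm:vector}}
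We treat the two theorems together. In the \emph{Poisson case} (Theorem~\ref{thm:vector}), put
\[
\alpha=2,\qquad W_r=r-\Pi_r\quad(r\geq0),\qquad I=h_-.
\]
In the \emph{Rademacher case} (Theorem~\ref{thm:flat}), take $Z_i=(t_i\epsilon_i)_{t\in T}$ and $v=n$. These satisfy the hypotheses of Theorem~\ref{thm:vector} with $b=b(T)$. In this case put
\[
\alpha=3,\qquad W_r=R_{\lfloor r\rfloor}+\sqrt{r-\lfloor r\rfloor}\,\epsilon_{\lfloor r\rfloor+1},\qquad I=h.
\]
In both cases let $\psi(r,y)=\Eb(y+W_r)_+^\alpha$. Then \eqref{eq:flat1} and \eqref{eq:vector1} both read
\begin{equation}\label{eq:common}
p\,\psi(v,-b)\leq v^{\alpha/2}.
\end{equation}

\paragraph{Step 1. Proof of \eqref{eq:common}.}
Subtracting the Doob martingale of the maximum from each coordinate produces $p$ martingales that end at or below $b$. Such a martingale has some chance of a small quadratic variation, a principle that goes back at least to Freedman \citep{Fre}. Separation prevents this from happening to many coordinates at once.

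Subtracting $Z_i(1)$ from every coordinate of $Z_i$ changes neither $b$ nor the hypotheses, so assume that the $Z_i$ are bounded. Let $\Fc_i$ be generated by $Z_1,\ldots,Z_i$ (by $\epsilon_1,\ldots,\epsilon_i$ in the Rademacher case), and put
\[
M_i=\Eb\big[\max_jZ(j)\mid\Fc_i\big],\qquad Y_{ij}=Z_i(j)-(M_i-M_{i-1}).
\]
For each $j$, the $Y_{ij}$ are bounded martingale differences, and
\begin{equation}\label{eq:below}
\sum_{i=1}^dY_{ij}=Z(j)-\max_kZ(k)+b\leq b.
\end{equation}
Given $\Fc_{i-1}$, we have $M_i=g(Z_i)$ for a convex function $g$ satisfying $g(z)\leq g(0)+\max_kz(k)$. Jensen's inequality gives $M_{i-1}\geq g(0)$. Hence
\[
Y_{ij}\geq Z_i(j)-\max_kZ_i(k)\geq-1.
\]
In the Rademacher case, $Y_{ij}$ is conditionally a centered function of $\epsilon_i$. It therefore equals $a\epsilon_i$ with $a$ being $\Fc_{i-1}$-measurable, and the last display forces $|a|\leq1$.

Let $V_{ij}=\sum_{l\leq i}\Eb[Y_{lj}^2\mid\Fc_{l-1}]$. By Lemma~\ref{lem:step}, the sequence
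\[
\psi\Big((v-V_{ij})_+,\ \sum_{l\leq i}Y_{lj}-b\Big),\qquad i=0,\ldots,d,
\]
is a submartingale. Using \eqref{eq:below}, the monotonicity of $\psi$ in $y$, and the bound on $\psi(r,0)$ in the same lemma, we obtain
\begin{equation}\label{eq:one}
\psi(v,-b)\leq\Eb(v-V_{dj})_+^{\alpha/2},\qquad1\leq j\leq p.
\end{equation}

Next we use the averaging behind the Plotkin and Johnson bounds for codes. For every nonempty $A\subset\{1,\ldots,p\}$,
\[
2|A|\sum_{j\in A}Y_{ij}^2\geq\sum_{j,k\in A}(Y_{ij}-Y_{ik})^2=\sum_{j,k\in A}\big(Z_i(j)-Z_i(k)\big)^2.
\]
The right-hand side is independent of $\Fc_{i-1}$. Taking conditional expectations and summing over $i$ gives $\sum_{j\in A}V_{dj}\geq(|A|-1)v$. Almost surely this holds for all $A$ at once, so we may choose $A=\{j:V_{dj}<v\}$. Thus
\[
\sum_{j=1}^p(v-V_{dj})_+\leq v\quad\mbox{a.s.}
\]
Since $\alpha/2\geq1$, summing \eqref{eq:one} over $j$ proves \eqref{eq:common}.

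\paragraph{Step 2. Consequences.}
For independent copies $W^{(1)},\ldots,W^{(k)}$ of $W_v$,
\[
\Eb\max_{j\leq k}W^{(j)}\leq b+\big(k\,\psi(v,-b)\big)^{1/\alpha}\leq b+\sqrt v\,(k/p)^{1/\alpha}.
\]
This gives the comparison with $T_{n,k}$.

For \eqref{eq:flat2} and \eqref{eq:vector2}, put $w=vI^{-1}(L/v)$, $\delta=4\log L/L$ and $u=(1-3\delta)w$. As $b\geq0$, we may assume that $3\delta<1$. By \eqref{eq:common}, it suffices to prove $p\,\psi(v,-u)>v^{\alpha/2}$. Note that $\log L\geq1$, since $p\geq16$. The power series of $I$ shows that $I(x)\leq x^2$ on $[0,1]$, so
\[
w\geq\min\{v,\sqrt{vL}\}\geq\sqrt v.
\]

If $v\leq L/2$, then $w=v$ and $\Pb(W_v=v)\geq e^{-v}\geq e^{-L/2}$. Since $3\delta e^{L/6}\geq2$,
\[
p\,\psi(v,-u)\geq e^{L/2}(3\delta v)^\alpha\geq(3\delta e^{L/6})^\alpha v^{\alpha/2}>v^{\alpha/2}.
\]

If $v>L/2$, then $w\geq L/2$ and $\delta w\geq2$. The atoms of $W_v$ have spacing at most $2$, so at least $\delta w/4$ of them lie in $[(1-2\delta)w,(1-\delta)w]\subset(0,v)$. For each such atom $y$, Stirling's formula and the convexity of $I$ give
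\[
\Pb(W_v=y)\geq\frac{e^{-vI(y/v)}}{e\sqrt v}\geq\frac{e^{-(1-\delta)L}}{e\sqrt v}=\frac{L^4}{ep\sqrt v}.
\]
The forms of Stirling's formula used here are $k!\leq e\sqrt k\,(k/e)^k$ and $\Pb(R_n=y)\geq e^{-nh(y/n)}/\sqrt{2n}$. Each of these atoms exceeds $u$ by at least $\delta w$. Therefore
\[
p\,\psi(v,-u)\geq\frac{(\delta w)^{\alpha+1}L^4}{4e\sqrt v}\geq\frac{(\delta L)^4}{4e}\,v^{\alpha/2}>v^{\alpha/2}.
\]
Both theorems follow. \qed

\appendix
\section{Proofs of Auxiliary Results}
Below, $G,G_1,G_2,\ldots$ are independent standard normal variables. For fixed $p$ and $n\to\infty$, the process indexed by $n^{-1/2}T_{n,p}$ converges in law to $(G_1,\ldots,G_p)$ and is bounded in every $L_r$. Its expected maximum and the moments of its increments therefore converge as well.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) For $T_{1,p}$ we have $\Pb(X_s-X_t\geq2)=1/4$, while $2b(T_{1,p})<2$. Next, fix $2<\kappa'<\kappa$ and take $T_{n,p}$ with $u=2\sqrt{\kappa'nL}$. As $n\to\infty$, $\Pb(X_s-X_t\geq u)$ tends to $\Pb(G\geq\sqrt{2\kappa'L})$, which exceeds $p^{-\kappa}$ for large $p$. On the other hand, $2b(T_{n,p})\leq2\sqrt{2nL}=u\sqrt{2/\kappa'}$.

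(ii) Take $T=\{0,1\}^d$, so that $L=d\log2$. The expected range equals $d$. Each increment is one variable with density $e^{-|x|}/2$ plus an independent symmetric variable. It is thus at least $u\geq0$ with probability at least $e^{-u}/4$. The hypothesis holds with $u=2L-\log4$, but $d/u\to1/(2\log2)<1$.

(iii) As $n\to\infty$, the ratio $b(T_{n,p})/(n\,h^{-1}(L/n))$ tends to $\Eb\max_{j\leq p}G_j/\sqrt{2L}$. By the classical expansion of Gaussian maxima, this equals $1-(1+o(1))\log L/(4L)$ as $p\to\infty$.

(iv) For $d\geq pv$, let $J_1,\ldots,J_d$ be independent with values in $\{0,\ldots,p\}$ and $\Pb(J_i=j)=v/d$ for $j\geq1$. The vectors $Z_i(j)=v/d-\mathbf 1\{J_i=j\}$ satisfy the hypotheses of Theorem~\ref{thm:vector}. As $d\to\infty$, their sum stays bounded in $L_2$ and converges in law to $p$ independent copies of $v-\Pi_v$. The expected maximum of the limit is at most
\[
\inf_{\lambda>0}\frac{L+v(e^{-\lambda}-1+\lambda)}{\lambda}=v\,h_-^{-1}(L/v).\qedhere
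\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Put $r=\kappa L$. Since $\varphi(y)/y^2$ decreases on $(0,\infty)$, we have $\Lambda(xa)\leq x^2\Lambda(a)$ for $x\geq1$, and so $Q_{x^2\ell}(a)\leq xQ_\ell(a)$. Hence $\Pb(|X_a|>xQ_{2L}(a))\leq2e^{-2Lx^2}$ for $x\geq1$. Integration and Stirling's formula give, uniformly in $a\neq0$,
\[
\frac{\|X_a\|_r}{Q_{2L}(a)}\leq\left(1+\frac{2\Gamma(1+r/2)}{(2L)^{r/2}}\right)^{1/r}\longrightarrow\max\left\{1,\sqrt{\frac{\kappa}{4e}}\right\}.
\]
Theorem~\ref{thm:main} now gives the lower bound on the limit. For the upper bound, the ratio in the statement is at most $2^{1/r}\to1$ for $T_{1,p}$. For $T_{n,p}$, its limit as $n\to\infty$ is at most $2\sqrt L/\|G\|_r$, which tends to $\sqrt{4e/\kappa}$.
\end{proof}

\section{Useful Lemmas}
The three lemmas below are classical in substance. We prove them in the forms used above.

\begin{lemma}\label{lem:neg}
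If $U$ and $U'$ are independent copies of a bounded real random variable, then $\Eb\varphi(U-U')\leq2\,\Eb\varphi(U)$.
\end{lemma}

\begin{proof}
With $\lambda_k=(k-1/2)\pi$,
\[
\cosh x=\prod_{k\geq1}\Big(1+\frac{x^2}{\lambda_k^2}\Big),\qquad\log\Big(1+\frac{x^2}{\lambda_k^2}\Big)=2\int_0^\infty(1-\cos xy)\,e^{-\lambda_ky}\,\frac{dy}y.
\]
It is therefore enough to prove the inequality for the function $x\mapsto1-\cos xy$. With $z=\Eb e^{\mathrm iyU}$, it becomes $1-|z|^2\leq2(1-\operatorname{Re}z)$, that is, $|1-z|^2\geq0$.
\end{proof}

The next estimate is the one behind Talagrand's $L_1$--$L_2$ inequality \citep{TalRusso}.

\begin{lemma}\label{lem:hyper}
Every $f:\{-1,1\}^d\to\Rb$ satisfies $\Var f\leq\sum_i\int_1^2\|D_if\|_r^2\,dr$.
\end{lemma}

\begin{proof}
Bonami's inequality \citep{Bon} states that the Fourier--Walsh coefficients of any $g$ satisfy $\sum_A(r-1)^{|A|}\widehat g(A)^2\leq\|g\|_r^2$ for $1\leq r\leq2$. For $g=D_if$, the left-hand side is $\sum_{A\ni i}(r-1)^{|A|-1}\widehat f(A)^2$. Integrating over $r$ and summing over $i$ turns it into $\sum_{A\neq\emptyset}\widehat f(A)^2=\Var f$.
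\end{proof}

The last lemma restates the moment comparisons of Bentkus \citep{Ben} in the Poisson case and of Eaton \citep{Eat} in the Rademacher case.

\begin{lemma}\label{lem:step}
Let $\alpha$, $W_r$ and $\psi$ be as in Section~3.2. In the Poisson case, let $Y\geq-1$ be bounded and centered. In the Rademacher case, let $Y=a\epsilon_1$ with $|a|\leq1$. Then, for $r\geq0$ and $y\in\Rb$,
\[
\Eb\psi\big((r-\Eb Y^2)_+,\,y+Y\big)\geq\psi(r,y),\qquad\psi(r,0)\leq r^{\alpha/2}.
\]
\end{lemma}

\begin{proof}
In both cases $\Eb W_r^2=r$, which gives the second inequality when $\alpha=2$. When $\alpha=3$, symmetry and $\Eb W_r^4\leq3r^2$ give $\psi(r,0)\leq\frac12(\Eb W_r^2\,\Eb W_r^4)^{1/2}\leq r^{3/2}$.

For the first inequality, put $\sigma=\Eb Y^2$. If $\sigma>r$, replacing $Y$ by $\sqrt{r/\sigma}\,Y$ does not increase the left-hand side, by convexity. The case $\sigma=0$ is trivial, so assume that $0<\sigma\leq r$. Let $g(x)=(c+x)_+^\alpha$ with $c\in\Rb$ arbitrary.

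\emph{Poisson case.} The variable $W_r$ is distributed as an independent sum of $W_{r-\sigma}$ and $W_\sigma$, so it suffices to show that $\Eb g(Y)\geq\Eb g(W_\sigma)$. Let $P_1$ and $P_2$ be the polynomials of degree at most two that agree with $g$ at $-1$ and $\sigma$, with $P_1$ tangent to $g$ at $\sigma$ and $P_2$ tangent to $g$ at $-1$. Since $g'$ is convex, the third divided differences of $g$ are nonnegative. Thus $g-P_1$ is a nonnegative function times $(x+1)(x-\sigma)^2$, and $g-P_2$ is a nonnegative function times $(x+1)^2(x-\sigma)$. Let $\xi$ be the centered variable with values in $\{-1,\sigma\}$. Each of $Y$, $\xi$ and $W_\sigma$ has mean $0$ and variance $\sigma$. As $Y\geq-1$ and $W_\sigma\leq\sigma$,
\[
\Eb g(Y)\geq\Eb P_1(Y)=\Eb g(\xi)=\Eb P_2(W_\sigma)\geq\Eb g(W_\sigma).
\]

\emph{Rademacher case.} Let $\theta$ be the fractional part of $r-\sigma$, and put $A=\min\{\theta+\sigma,1\}$ and $A'=\theta+\sigma-A$. After conditioning on $\lfloor r-\sigma\rfloor$ signs, it suffices to show that
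\begin{equation}\label{eq:eaton}
\Eb g(\sqrt\sigma\,\epsilon_1+\sqrt\theta\,\epsilon_2)\geq\Eb g(\sqrt A\,\epsilon_1+\sqrt{A'}\,\epsilon_2).
\end{equation}
Let $k(z)=(g(\sqrt z)+g(-\sqrt z))/2$ for $z\geq0$. Its derivative $k'(z)=\frac14\int_{-1}^1g''(x\sqrt z)\,dx$ is nondecreasing because $g''$ is convex. So $k$ is convex. The two sides of \eqref{eq:eaton} equal
\[
\Eb k\big(\sigma+\theta+2\sqrt{\sigma\theta}\,\epsilon_1\big)\qquad\mbox{and}\qquad\Eb k\big(\sigma+\theta+2\sqrt{AA'}\,\epsilon_1\big).
\]
Since $\sigma,\theta\leq1$, we have $AA'=(\sigma+\theta-1)_+\leq\sigma\theta$, and \eqref{eq:eaton} follows.
\end{proof}

\end{document}
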